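# Control from Survivors: Learning What to Do Without Seeing What Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised approaches to offline reinforcement learning (RL) go wrong when they mistake luck for skill. The dichotomy of control corrects this, provided that the dataset shows the environment as it is. Demonstration datasets often do not, because failed episodes are discarded. We prove that optimal control can be learned from the successes alone, without rewards, success rates, behavior probabilities or any assumption that the demonstrators are good. Demonstrators differ in their choices but face the same randomness, so their apparent differences in luck reveal what was discarded.

With $A$ actions, we show that $2A-1$ generic demonstrators determine the value of every policy up to one common factor whenever each transition has at least two non-failing outcomes. With at least $A$ such outcomes, $A+1$ demonstrators suffice, and $A$ never do. On general state spaces, one classification and one regression per timestep attain a fraction $1-\epsilon$ of the optimal success probability from $\tilde O(H^2/(\sigma^2\epsilon^2))$ successful episodes, under noise, overlap and function-class conditions. Here $H$ is the horizon and $\sigma$ measures the demonstrators' diversity, and the dependence on $H,\sigma,\epsilon$ is optimal. In finite environments with full-support transitions, we give a polynomial-time algorithm that does not even need to know who played each episode.

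## 1 Introduction

Return-conditioned supervised learning (RCSL) promises to turn large collections of recorded behavior into policies (Chen et al., 2021). In stochastic environments it can fail, because a good outcome may owe more to chance than to the actions taken (Paster et al., 2022; Brandfonbrener et al., 2022). Yang et al. (2023) address this with the *dichotomy of control* (DoC): a policy should be conditioned only on a variable $z$ that carries no information about environment randomness. They prove that such a policy attains its predicted value.

Their proof assumes that transitions occur in the data with their true probabilities. The datasets that motivate supervised RL often violate this assumption. Robot demonstrations are repeated until they succeed, and players upload the games they win. In such data every return is the same, and a reckless action appears as safe as a careful one.

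This loss of information looks irreversible. The successful episodes of one Markov agent are explained perfectly by a different agent in an environment where nothing ever fails. Imitating those episodes improves on the agent (Russo, 2026), but can remain exponentially far from optimal (Section 6).

We show that with several agents, the dichotomy of control reverses the loss. Let $z$ be the identity of the agent. Before episodes are discarded, $z$ satisfies the DoC constraint automatically, since the environment treats everyone alike. Afterwards it does not: an agent that handles a state badly appears to have been unusually good at avoiding it. When the agents are diverse, there is only one way to attribute these discrepancies to the environment.

This gives three results.

1. **Identification.** Successes determine all policy values up to a common factor, with a sharp threshold on the number of agents (Theorem 4).
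2. **Learning at the optimal rate.** A supervised algorithm finds a near-optimal policy from polynomially many successes (Theorems 8 and 9). It needs coverage of states, not of trajectories, so it can stitch together behavior that no episode displays.
3. **No labels.** Other parts of an episode can stand in for the agent's identity (Theorems 10 and 11), even if every episode comes from a different agent.

## 2 Related Work

**Supervised RL in Stochastic Environments.** Paster et al. (2022) and Yang et al. (2023) remove luck from the conditioning variable, using data that include bad outcomes. Eysenbach et al. (2022) show that imitating successes can be very suboptimal, and Russo (2026) characterizes it as one trust-region improvement step. If the behavior policy is known, importance sampling on its successes gives relative values. We know of no earlier guarantee of optimality from the successes of unknown, suboptimal agents.

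**Learning from Heterogeneous Demonstrators.** Methods that surpass their demonstrators use rankings (Brown et al., 2019) or model each demonstrator as a noisy expert (Beliaev et al., 2022). We use neither, and all our agents may prefer the wrong action. Levine et al. (2025) and Schur (2026) also exploit different policies under shared dynamics. They recover latent states or actions from unselected episodes, whereas we observe the actions and lack the failed episodes.

**Selection Bias.** The invariance of odds ratios under selection is classical (Prentice & Pyke, 1979), and instruments have been used to recover more (D'Haultfœuille, 2010; Bareinboim & Pearl, 2012). The closest work is by Evans & Didelez (2015), who show that an independence holding before selection can generically identify a discrete distribution. The one-step case of Theorem 4 is an instance of their idea. In the sequential problem, selection acts on exponentially many trajectories. Our contribution is that the number of agents need not grow with the horizon, that errors add across timesteps without amplification, and that the instrument need not be observed. We also borrow fitted value iteration (Munos & Szepesvári, 2008) and the use of repeated draws from one mixture component (Vandermeulen & Scott, 2019).

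## 3 Preliminaries

**Environment Notation.** At each time $t=0,\dots,H$, the agent sees $s_t\in\mathcal S_t$ and chooses one of $A\ge2$ actions. The next state is drawn from a sub-probability kernel $M_t(\cdot\mid s_t,a_t)$, whose missing mass is the probability of failure. The last set $\mathcal S_{H+1}$ contains only the success state. We write the initial distribution as $M_{-1}(\cdot\mid s_{-1},a_{-1})$ for a dummy pair $(s_{-1},a_{-1})$.

For an episode $\tau=(s_t,a_t)_{t=0}^H$, let $\pi(\tau)$ be the product of the probabilities that a policy $\pi$ gives to its actions. Define

$$W(\tau)=\prod_{t=-1}^{H}M_t(s_{t+1}\mid s_t,a_t),\qquad J(\pi)=\sum_\tau\pi(\tau)W(\tau),\qquad J^*=\max_\pi J(\pi).$$

Thus $J(\pi)$ is the probability of success. We call $\tau$ and its prefixes *feasible* if $W(\tau)>0$. State spaces are finite, with every state reachable, except in Section 4.1 and Theorem 8, where they are arbitrary.

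**Learning from Survivors.** Agent $z$ follows an unknown Markov policy $\beta_z$. The dataset consists of $N$ independent draws of

$$z\sim\lambda,\qquad \tau\sim\mathcal D_z(\tau)=\frac{\beta_z(\tau)W(\tau)}{J(\beta_z)}.\tag{1}$$

Each $\mathcal D_z$ is a Markov chain. The shares $\lambda$ are arbitrary, so the number of episodes an agent contributes says nothing about its skill. In *labeled* data, $z\in\{1,\dots,m\}$ is recorded and every $\lambda_z$ is positive. In *anonymous* data, only $\tau$ is recorded.

**Assumption 1** (Positivity). *For all $z,t,s,a$, we have $\beta_z(a\mid s)>0$ and $M_t(\mathcal S_{t+1}\mid s,a)>0$.*

An action that always failed would leave no trace in the data, and this assumption excludes it. A *world* is a triple $(M,\beta,\lambda)$ satisfying Assumption 1. For a function $x(s,a)$, we write $\beta_zx(s)=\sum_a\beta_z(a\mid s)x(s,a)$.

## 4 Control from Survivors

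### 4.1 Removing Luck via Agent Classification

Let $V_z(s)$ be the probability that agent $z$ succeeds from $s$. By (1), its recorded transitions are proportional to $M_t(s'\mid s,a)V_z(s')$. They depend on $z$, which violates the DoC constraint $\mathrm{MI}(s_{t+1};z\mid s_t,a_t)=0$.

Consider predicting the agent from the window $X_t=(s_{t-1},a_{t-1},s_t,a_t,s_{t+1})$. The two transition kernels inside the window are shared by all agents, so they cancel in Bayes' rule:

$$q_t(z\mid X_t)\;\propto\;f_z(s_{t-1},a_{t-1})\;\beta_z(a_t\mid s_t)\;g_z(s_{t+1}).\tag{2}$$

Here $g_z=V_z$, and $f_z$ is $\lambda_z/J(\beta_z)$ times the density with which agent $z$ reaches $(s_{t-1},a_{t-1})$. The middle factor is the agent's policy *before* selection. We will show that fitting a classifier of this form, with a middle factor that sums to one over actions, recovers it. Comparing how often an action is tried with how often it appears among the survivors then gives its value.

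> **Algorithm 1** Control from labeled survivors
>
> Set $U_{H+1}=1$. For $t=H,\dots,0$:
>
> 1. Fit a classifier $\hat q_t$ of the form (2) by log loss. Call its middle factor $\hat\beta_z$.
> 2. On agent 1's episodes, regress the vector $\big(\mathbf 1[a_t=a]\,U_{t+1}(s_{t+1})/\hat\beta_1(a\mid s_t)\big)_a$ on $s_t$ by least squares. Call the result $\hat F_t(s,a)$.
> 3. Set $\hat\pi_t(s)=\arg\max_a\hat F_t(s,a)$ and $U_t(s)=\max_a\hat F_t(s,a)/\sup\hat F_t$.

### 4.2 Removing Luck without Labels

Now let $\mathcal S_0=\dots=\mathcal S_H=\mathcal S$ and $H\ge3$, and suppose that each agent uses one policy at all times. What an agent does at another time then serves as a noisy label. We look for weights under which $s_t$ is independent of that label.

Fix any pair $o=(s^\circ,a^\circ)$. Given $t$, let $u=t+2$ if $t+2\le H$, and $u=t-2$ otherwise. For $s'\in\mathcal S_{t+1}$, let $E_{t,s'}$ be the event that $(s_j,a_j)=o$ for all $j\in\{t\pm1,u\pm1\}\cap[0,H]$, except that $s_{t+1}=s'$. For state-action pairs $c$ and $w$, define

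$$P_{t,s'}(c,w)=\Pr\big[E_{t,s'},\ (s_u,a_u)=c,\ (s_t,a_t)=w\big]$$

under (1), and let $\hat P_{t,s'}$ be the empirical frequency.

> **Algorithm 2** Control from anonymous survivors
>
> 1. For each $t$ and $s'$, use a linear program to find $\hat y_{t,s'}$ minimizing
> $$\hat R(y)=\max_{c,s}\Big|\sum_a\hat P_{t,s'}(c,(s,a))\,y(s,a)-\sum_a\hat P_{t,s'}(c,(s^\circ,a))\,y(s^\circ,a)\Big|$$
> subject to $y(o)=1$ and $p^2\le y\le p^{-2}$, where $p$ is a parameter.
> 2. By backward induction, return the policy $\hat\pi$ maximizing $\sum_\tau\pi(\tau)\prod_{t=0}^H\hat y_{t,s_{t+1}}(s_t,a_t)^{-1}$.

## 5 Optimality Guarantees for Control from Survivors

We first ask what the distribution of labeled data determines.

**Definition 2** (Identification). *Values are identified if every world with the same data distribution has $J'(\pi)=cJ(\pi)$ for all $\pi$, for some constant $c>0$.*

The constant cannot be removed, since shrinking $M_H$ by a constant factor leaves (1) unchanged. It does not affect which policies are optimal.

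**Definition 3** (Luck classes and diversity). *Join two states of $\mathcal S_t$ if some pair $(s_{t-1},a_{t-1})$ leads to each with positive probability. The connected components are the **luck classes**. A family of policies $\{\beta_z\}$ is **diverse** on $C\subseteq\mathcal S_t$ if the only functions $x(s,a)$, $s\in C$, for which every $\beta_zx$ is constant on $C$ are the constant functions.*

**Theorem 4.** *Consider labeled data from $m$ agents, and let $t$ range over $0,\dots,H$.*

*(a) If the agents are diverse on every luck class, then every world with the same data has the same policies $\beta_z$ and has $W'=cW$. In particular, values are identified.*

*(b) If the agents are not diverse on some $\mathcal S_t$, then values are not identified.*

*(c) On a set of $k$ states, almost every choice of $m$ policies is diverse if $m(k-1)\ge kA-1$. Otherwise no choice is.*

The proof is in Appendix A.

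When each $\mathcal S_t$ is a single luck class, diversity is therefore necessary and sufficient. In general, $2A-1$ generic agents suffice if all classes have at least two states, and $A+1$ suffice if all have at least $A$. With $A$ agents or fewer, values are not identified in any environment. None of these numbers depends on $H$. Taking histories as states covers history-dependent environments and selection rules.

**Selection on the return.** A dataset may also keep each episode with a probability that is an unknown function of its return. Such selection can be undone exactly when nothing about the return is beyond control.

**Corollary 5.** *Restrict attention to worlds in which no episode ends early and $M_H(\mathcal S_{H+1}\mid s,a)=\ell(Y(s))$, for a known statistic $Y$ and an unknown $\ell>0$. Suppose the agents are diverse on every luck class. Then the data determine $M_{-1},\dots,M_{H-1}$ if and only if no nonconstant function of $Y(s_H)$ has the same mean under all policies.*

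**Finite samples.** We next allow arbitrary state spaces. Write $\mathbb E_1$ and $\mathrm{Var}_1$ for moments under $\mathcal D_1$. Under $\mathcal D_1$, let $\mu_t$ be the law of $s_t$ and $\beta^+(\cdot\mid s)$ the law of $a_t$ given $s_t=s$. Let $\nu_t^\pi$ be the law of $s_t$ given success, when $\pi$ acts before time $t$ and agent 1 acts from then on.

**Assumption 6** (Noise and diversity). *There are $\gamma,\sigma\in(0,1]$ such that for every $t$, every bounded $\psi$, and $x=\hat\beta_1/\beta_1$,*

$$\gamma\,\mathrm{Var}_1[\psi(s_t)]\le\mathbb E_1\mathrm{Var}_1[\psi(s_t)\mid s_{t-1},a_{t-1}],\tag{3}$$

$$\sigma^2\,\mathrm{Var}_1[x(s_t,a_t)]\le\sum_z\lambda_z\mathrm{Var}_1[\beta_zx(s_t)].\tag{4}$$

In a finite environment, (3) holds for some $\gamma>0$ exactly when each $\mathcal S_t$ is one luck class. Likewise, (4) holds for all $x$ with some $\sigma>0$ exactly when the agents are diverse on each $\mathcal S_t$. We need (4) only for ratios that the classifier can produce.

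**Assumption 7** (Overlap). *There is $\kappa\ge1$ such that for all $t$:*

1. *$q(z\mid X_t)\le\kappa\,q(z'\mid X_t)$ for $q\in\{q_t,\hat q_t\}$ and all $z,z'$;*
2. *$\beta_z$, $\hat\beta_z$, $\beta^+$ and $U_t$ are all at least $1/\kappa$;*
3. *$\nu_t^\pi\le\kappa\mu_t$ for every Markov policy $\pi$.*

No likelihood ratio between whole trajectories is assumed bounded. Let $F_t^\circ$ be the conditional mean of the target in step 2 of Algorithm 1. The two supervised errors are

$$\epsilon_{\mathrm{cls},t}^2=\mathbb E\sum_z\Big(\sqrt{\hat q_t(z\mid X_t)}-\sqrt{q_t(z\mid X_t)}\Big)^2,\qquad\epsilon_{\mathrm{reg},t}^2=\mathbb E_1\sum_a(\hat F_t-F_t^\circ)(s_t,a)^2.$$

**Theorem 8.** *Under Assumptions 1, 6 and 7, Algorithm 1 satisfies*

$$\frac{J(\hat\pi)}{J^*}\ge1-\sum_{t=0}^H\Big(\frac{8\kappa^8\sqrt m}{\sigma\sqrt\gamma}\,\epsilon_{\mathrm{cls},t}+2\kappa^4\epsilon_{\mathrm{reg},t}\Big).\tag{5}$$

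*Suppose further that each step uses at most $n_q$ classifiers, including $q_t$, and at most $n_F$ regressors with values in $(0,\kappa]$. Suppose the assumptions hold for all of them, and every $F_t^\circ$ that can arise has error at most $\epsilon_{\mathrm{app}}$ for some regressor. Then, with probability at least $1-\delta$,*

$$\frac{J(\hat\pi)}{J^*}\ge1-C(H+1)\Big(\frac{\kappa^8}{\sigma\sqrt\gamma}\sqrt{\frac{mL}{N}}+\kappa^4\epsilon_{\mathrm{app}}\Big),\tag{6}$$

*where $L=\log(2(H+1)n_qn_F/\delta)$ and $C$ is an absolute constant.*

The proof is in Appendix B.

The condition on the regressors is approximate Bellman completeness. The guarantee is multiplicative, so it remains informative when success is exponentially rare. Its dependence on $H$, $\sigma$ and $N$ is optimal up to the logarithm.

**Theorem 9.** *Let $\sigma\le1/12$. For every $H$ and $N$, there is a family of worlds with two states, two actions and four labeled agents, in one of which any given algorithm has*

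$$\mathbb E\,\frac{J(\hat\pi)}{J^*}\le\exp\Big(-\frac{H+1}{54}\min\Big\{1,\frac1{\sigma\sqrt N}\Big\}\Big).$$

*The family satisfies all hypotheses of Theorem 8 with this $\sigma$, with $\gamma=1$ and $\epsilon_{\mathrm{app}}=0$, and with $\kappa,n_q,n_F$ bounded by absolute constants.*

The proof is in Appendix C.

**Anonymous data.** An anonymous population acts like a single agent with memory, because its earlier actions predict its later ones. Memory is all that identification needs. In the next theorem, a world's behavior may be any positive history-dependent policy $\beta(a\mid h,s)$. The history $h$ includes the label if there is one.

**Theorem 10.** *Suppose that for every $t_0\le t\le H$ and every $w=(s_{t-1},a_{t-1})$, the policies $\beta(\cdot\mid h,\cdot)$, indexed by feasible histories $h$ ending in $w$, are diverse on the set of successors of $w$. Then the data determine the optimal actions at all times $t\ge t_0$.*

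For an anonymous mixture of $m$ Markov agents, $\beta(\cdot\mid h,\cdot)$ averages the $\beta_z$ with weights proportional to $\lambda_z\beta_z(h)/J(\beta_z)$. The hypothesis therefore holds at $w$ if the agents are diverse on its successors and the vectors $(\beta_z(h))_z$ span $\mathbb R^m$.

With stationary agents and full-support transitions, no spanning condition is needed and every timestep can be learned efficiently.

**Theorem 11.** *In the setting of Section 4.2, let $\lambda$ be any distribution over agents, possibly continuous. Suppose all entries of $M_{-1},\dots,M_H$ and of every $\beta_z$ are at least $p$. Suppose also that*

$$\sigma^2\,\mathrm{Var}(x)\le\mathbb E_{z\sim\lambda}\mathrm{Var}(\beta_zx)\quad\text{for all }x,$$

*with variances taken under uniform distributions. Then Algorithm 2 runs in polynomial time and, with probability at least $1-\delta$,*

$$\frac{J(\hat\pi)}{J^*}\ge1-\frac{32(H+1)}{p^{25}\sigma^2}\sqrt{\frac{\log(2(H+1)/(p^5\delta))}{2N}}.$$

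The proofs of Theorems 10 and 11 are in Appendix D.

By Theorem 4(c), $\sigma>0$ for $A+1$ generic agents when $|\mathcal S|\ge A$. The algorithm does not cluster episodes or estimate any agent's policy.

## 6 A Worked Example

**Environment.** At each step the state is dry or wet, independently and with equal probability. The safe action never fails, and the risky action fails with probability $1/2$. Three agents strongly prefer the risky action. The last four columns give the relative frequencies in each agent's successful episodes.

| Agent | Pr(risky) when dry, wet | dry, safe | dry, risky | wet, safe | wet, risky |
|---|---|---|---|---|---|
| 1 | 0.8, 0.8 | 1 | 2 | 1 | 2 |
| 2 | 0.8, 0.9 | 4 | 8 | 2 | 9 |
| 3 | 0.9, 0.8 | 2 | 9 | 4 | 8 |

**Results.** Every recorded return is 1. RCSL therefore reduces to cloning, which takes the risky action at least two thirds of the time and succeeds with probability at most $(2/3)^{H+1}$. DoC's value function is identically 1, so it cannot rank its latents.

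However, agent 2 appears to get more dry weather and agent 3 more wet weather. If we ask for column weights $y$ that balance the two states for every agent, we obtain

$$y_1+2y_2=y_3+2y_4,\qquad4y_1+8y_2=2y_3+9y_4,\qquad2y_1+9y_2=4y_3+8y_4.$$

The only solution is $y\propto(1,2,1,2)$, which says that the risky action halves the chance of survival. The resulting policy always plays safe and succeeds with probability 1.

## 7 Conclusion

The dichotomy of control can be used to recover information that selection appears to destroy. With enough randomness in the environment and enough diversity among agents, successes determine the optimal policy and suffice to learn it from polynomially many episodes.

Our results require observed actions, no certainly fatal actions, and a selection rule shared by all agents up to a constant factor. We have not optimized the powers of $\kappa$ and $1/p$. Finite-sample guarantees for anonymous data with sparse transitions or large state spaces remain open.

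## References

- E. Bareinboim and J. Pearl. Controlling selection bias in causal inference. *AISTATS*, 2012.
- M. Beliaev, A. Shih, S. Ermon, D. Sadigh, and R. Pedarsani. Imitation learning by estimating expertise of demonstrators. *ICML*, 2022.
- D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079, 2022.
- D. Brown, W. Goo, P. Nagarajan, and S. Niekum. Extrapolating beyond suboptimal demonstrations via inverse reinforcement learning from observations. *ICML*, 2019.
- L. Chen et al. Decision transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.
- X. D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.
- R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. *UAI*, 2015.
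- B. Eysenbach, S. Udatha, S. Levine, and R. Salakhutdinov. Imitating past successes can be very suboptimal. arXiv:2206.03378, 2022.
- A. Levine, P. Stone, and A. Zhang. Offline action-free learning of Ex-BMDPs by comparing diverse datasets. 2025.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
- K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers fail in stochastic environments. arXiv:2205.15967, 2022.
- R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 1979.
- D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.
- F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.
- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
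- M. Yang, D. Schuurmans, P. Abbeel, and O. Nachum. Dichotomy of control: Separating what you can control from what you cannot. *ICLR*, 2023. arXiv:2210.13435.

# Appendix

## A Proofs of Theorem 4 and Corollary 5

By Assumption 1, the feasible episodes form the support of the data, and every feasible prefix extends to one of them.

**Part (a).** Let a primed world give the same data, and set $x_z=\beta_z'/\beta_z$. By (1), on feasible episodes,

$$\prod_{u=0}^Hx_z(s_u,a_u)=\frac{J'(\beta_z')}{J(\beta_z)}\cdot\frac{W(\tau)}{W'(\tau)}.\tag{7}$$

Hence $\prod_u(x_z/x_1)(s_u,a_u)$ does not depend on $\tau$.

We show by backward induction that $x_z=1$ for all $z$. Suppose this holds at all times after $t$. Fix a feasible prefix ending in $(s_{t-1},a_{t-1})$ and vary $(s_t,a_t)$. The ratio $x_z/x_1$ must take one value over all successors of that pair and all actions. It therefore equals a constant $c_{z,C}>0$ on each luck class $C\subseteq\mathcal S_t$.

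Since $\beta_z'$ is normalized, for $s\in C$ we have

$$1=\beta_zx_z(s)=c_{z,C}\,\beta_zx_1(s).$$

So every $\beta_zx_1$ is constant on $C$, and diversity makes $x_1$ constant there. Then $x_z$ is constant on $C$, and normalization gives $x_z=1$. This completes the induction, and (7) gives $W'=cW$.

**Part (b).** Let $x$ be nonconstant at time $t$, with $\beta_zx\equiv v_z$ on $\mathcal S_t$. By adding a constant, we may assume $x\ge0$. For $\epsilon\ge0$, change the world at time $t$ only:

$$\beta_z^\epsilon(a\mid s)=\beta_z(a\mid s)\frac{1+\epsilon x(s,a)}{1+\epsilon v_z},\qquad M_t^\epsilon(s'\mid s,a)=\frac{M_t(s'\mid s,a)}{1+\epsilon x(s,a)}.$$

This is a world, and by (1) it gives the same data. Its values satisfy

$$J^\epsilon(\pi)/J(\pi)=\mathbb E_\pi\big[(1+\epsilon x(s_t,a_t))^{-1}\mid\text{success}\big].$$

If values were identified, this would be independent of $\pi$ for every $\epsilon$. Expanding in $\epsilon$, all moments of $x(s_t,a_t)$ given success, and hence its law, would be independent of $\pi$.

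There are $s,a,a'$ with $x(s,a)\ne x(s,a')$, since otherwise $x=\beta_1x$ would be constant. Take the two policies that play $a$ and $a'$ at $s$ at time $t$, and are uniform elsewhere. Their unnormalized laws of $x(s_t,a_t)$ on success are $\nu+b\,\delta_{x(s,a)}$ and $\nu+b'\delta_{x(s,a')}$, with the same $\nu$ and with $b,b'>0$. Each exceeds the other at one point, so they are not proportional. This is a contradiction.

**Part (c).** The conditions $\beta_zx(s)=v_z$ are $km$ linear equations in the $kA+m$ unknowns $(x,v)$, and $x$ determines $v$. Diversity means that the solution space has dimension one. This is impossible if $m(k-1)<kA-1$.

Otherwise $k(m-A)\ge m-1$ and $m>A$. Diversity holds exactly when some minor of order $kA+m-1$ is nonzero. These minors are polynomials in the policies, so one example suffices.

Let $e_1,\dots,e_{m-1}$ be a basis of $\mathbf 1^\perp\subset\mathbb R^m$. Choose sets $I_s$ of size $m-A$ that together cover $\{1,\dots,m-1\}$. Let the first $A-1$ columns of the matrix $[\beta_z(a\mid s)]_{z,a}$ be $\mathbf 1/A+\epsilon e_i$ for $i\notin I_s$, with $\epsilon>0$ small. Normalization determines the last column.

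These columns form a basis of $\mathrm{span}\{\mathbf 1,e_i:i\notin I_s\}$. The vector $v$ lies in this space for every $s$, so $v=c\mathbf 1$. Independence of the columns then gives $x\equiv c$. ∎

**Corollary 5.** Write $W=T\,\ell(Y)$, where $T(\tau)$ is the product of the kernels $M_{-1},\dots,M_{H-1}$. By part (a), any other such world with the same data has $T'=T\varphi(Y)$, where $\varphi=c\ell/\ell'$. Summing against $\pi(\tau)$ gives $\mathbb E_\pi\varphi(Y)=1$ for all $\pi$. If only constants have this property, then $T'=T$.

Conversely, suppose a nonconstant $\varphi(Y)$ has the same mean under all policies. After an affine change, it is positive with mean one. Since every state is reachable, $h_t(s)=\mathbb E_\pi[\varphi(Y)\mid s_t=s]$ does not depend on how $\pi$ continues from $s$. Put $h_{-1}=1$. For $t<H$, the kernels $M_t(s'\mid s,a)h_{t+1}(s')/h_t(s)$ are then stochastic, and their product is $T\varphi(Y)\ne T$. With $\ell'=\epsilon\ell/\varphi$ for small $\epsilon$, they give the same data. ∎

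## B Proof of Theorem 8

The first lemma shows that the past and future factors of the classifier cannot hide an error in its middle factor.

**Lemma 12.** *Suppose (3) holds, and $b$ and $Z=\phi(s_{t-1},a_{t-1})+b(s_t,a_t)+\psi(s_{t+1})$ are bounded. Then $\mathrm{Var}_1b\le(2/\gamma)\mathrm{Var}_1Z$.*

*Proof.* Inequality (3) is trivial at time $H+1$, and it extends to unbounded functions by truncation. The conditional variance of $\psi$ is bounded because $Z$ is, so $\psi$ is square integrable. Put $\bar\psi=\mathbb E_1[\psi\mid s_t,a_t]$ and $h=b+\bar\psi$. The Markov property and the law of total variance give

$$\mathrm{Var}_1Z\ge\mathbb E_1\mathrm{Var}_1[\psi\mid s_t,a_t]+\mathbb E_1\mathrm{Var}_1[h\mid s_t]+\mathbb E_1\mathrm{Var}_1\big[\mathbb E_1[h\mid s_t]\mid s_{t-1},a_{t-1}\big].$$

By (3), the first term is at least $\gamma\mathrm{Var}_1\psi\ge\gamma\mathrm{Var}_1\bar\psi$, and the other two sum to at least $\gamma\mathrm{Var}_1h$. Finally, $\mathrm{Var}_1b\le2\mathrm{Var}_1h+2\mathrm{Var}_1\bar\psi$. ∎

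The second lemma recovers the behavior policy at time $t$, up to scale, from that timestep's classifier alone.

**Lemma 13.** *At time $t$, the ratio $x=\hat\beta_1/\beta_1$ satisfies $\mathrm{Var}_1x\le16\kappa^8m\,\epsilon_{\mathrm{cls},t}^2/(\sigma^2\gamma)$.*

*Proof.* Write $\epsilon=\epsilon_{\mathrm{cls},t}$ and $e_z=\log(\hat q_t(z\mid X_t)/q_t(z\mid X_t))$. Both classifiers take values in $[1/(\kappa m),\kappa/m]$. Hence

$$e_z^2\le4\kappa m\Big(\sqrt{\hat q_t(z\mid X_t)}-\sqrt{q_t(z\mid X_t)}\Big)^2.$$

The law of $X_t$ under $\mathcal D_1$ has density $q_t(1\mid X_t)/\lambda_1\le\kappa^2$ with respect to its pooled law. So $\sum_z\mathbb E_1e_z^2\le4\kappa^3m\epsilon^2$, and $\mathbb E_1(e_z-e_1)^2\le8\kappa^3m\epsilon^2$ for each $z$.

The normalizers in (2) cancel in $e_z-e_1$. This difference therefore has the form required by Lemma 12, with middle term

$$b_z=\log(\hat\beta_z/\beta_z)-\log x.$$

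It follows that $\mathrm{Var}_1b_z\le16\kappa^3m\epsilon^2/\gamma$.

By the definition of $b_z$,

$$\beta_zx(s)=\sum_a\hat\beta_z(a\mid s)e^{-b_z(s,a)},$$

and the weights $\hat\beta_z(\cdot\mid s)$ sum to one. We have $|b_z|\le2\log\kappa$, and the exponential is $\kappa^2$-Lipschitz on that range. Jensen's inequality and $\hat\beta_z\le\kappa\beta^+$ give

$$\mathrm{Var}_1[\beta_zx(s_t)]\le\mathbb E_1\big(\beta_zx(s_t)-e^{-\mathbb E_1b_z}\big)^2\le\kappa^5\,\mathrm{Var}_1b_z.$$

Averaging over $z$ and applying (4) proves the lemma. ∎

### B.1 Theorem Proof

Write $V=V_1$, and define

$$B_t(s,a)=\frac1{V(s)}\int M_t(ds'\mid s,a)V(s')U_{t+1}(s')=\frac{\beta^+(a\mid s)}{\beta_1(a\mid s)}\,\mathbb E_1[U_{t+1}(s_{t+1})\mid s_t=s,a_t=a].$$

The equality holds because $\mathcal D_1$ moves from $s$ to $(a,ds')$ with probability $\beta_1(a\mid s)M_t(ds'\mid s,a)V(s')/V(s)$. Consequently $F_t^\circ=B_t/x$. Assumption 7 gives $B_t\ge\kappa^{-2}$ and $F_t^\circ\le\kappa\beta^+$.

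Let $\bar x_t=\mathbb E_1x(s_t,a_t)\le\kappa$ and $\Delta_t(s)=\max_a|\bar x_t\hat F_t-B_t|(s,a)$. Since

$$\bar x_t\hat F_t-B_t=\bar x_t(\hat F_t-F_t^\circ)+(\bar x_t-x)F_t^\circ,$$

we obtain

$$\eta_t:=\kappa^3\,\mathbb E_1\Delta_t\le\kappa^4\epsilon_{\mathrm{reg},t}+\kappa^4\sqrt{\mathrm{Var}_1x}.\tag{8}$$

For a deterministic Markov policy $\pi$, let $d_t^\pi$ be the sub-probability law of $s_t$ in the true environment. Define $\Phi_t(\pi)=\int V(s)U_t(s)\,d_t^\pi(ds)$. Then $\Phi_0$ does not depend on $\pi$, $\Phi_{H+1}(\pi)=J(\pi)$, and

$$\Phi_{t+1}(\pi)=\int V(s)B_t(s,\pi_t(s))\,d_t^\pi(ds).$$

The measure $\nu_t^\pi$ is proportional to $Vd_t^\pi$. So, with $c_t=\bar x_t\sup\hat F_t$,

$$\frac{c_t\Phi_t(\pi)}{\Phi_{t+1}(\pi)}=\frac{\mathbb E_{\nu_t^\pi}\max_a\bar x_t\hat F_t(s,a)}{\mathbb E_{\nu_t^\pi}B_t(s,\pi_t(s))}.$$

Because $\nu_t^\pi\le\kappa\mu_t$ and $B_t\ge\kappa^{-2}$, this ratio is at least $1-\eta_t$ for every $\pi$. For the greedy policy $\hat\pi$, it is also at most $1+\eta_t$.

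We may assume all $\eta_t<1$, since (5) is otherwise trivial. Multiplying over $t$, for an optimal policy and for $\hat\pi$, gives

$$\frac{J(\hat\pi)}{J^*}\ge\prod_t\frac{1-\eta_t}{1+\eta_t}\ge1-2\sum_t\eta_t.$$

Together with (8) and Lemma 13, this proves (5).

For (6), we use the standard finite-class bounds. A classifier with error $\epsilon$ has likelihood at least that of $q_t$ with probability at most $(1-\epsilon^2/2)^N$, by Markov's inequality for the square root of the likelihood ratio. A union bound gives $\epsilon_{\mathrm{cls},t}^2=O(L/N)$ for all $t$.

We may assume $N$ exceeds a large multiple of $\kappa mL$, since (6) is otherwise trivial. A Chernoff bound then gives agent 1 at least $N_1=N/(2\kappa m)$ episodes. Fix a classifier at time $t$ and a regressor at time $t+1$, which fixes the target. Since $A\le\kappa$, each regressor's excess squared loss over $F_t^\circ$ has magnitude $O(\kappa^3)$ and variance $O(\kappa^3)$ times its mean. Bernstein's inequality, with a union bound over the at most $(H+1)n_qn_F^2$ choices, gives

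$$\epsilon_{\mathrm{reg},t}^2=O\big(\epsilon_{\mathrm{app}}^2+\kappa^3L/N_1\big).$$

Allow failure probability $\delta/3$ for each of these three bounds and substitute into (5). ∎

## C Proof of Theorem 9

**Construction.** Let $\zeta=6\sigma\le1/2$ and $\eta=\min\{1/2,1/(3\zeta\sqrt N)\}$. The states are $1,2$, the actions are $\pm1$, and the initial state is uniform. In world $\theta\in\{\pm1\}^{H+1}$, action $a$ at time $t$ survives with probability $(1+\theta_t\eta a)/2$. For $t<H$ it then leads to a uniform state.

The agents $z\in\{\pm1\}^2$ have equal shares, and agent 1 is $(1,1)$. At time $t$ they play

$$\beta_z(a\mid s)=\frac{(1+\zeta z_sa)(1-\theta_t\eta a)}{2(1-\theta_t\eta\zeta z_s)}.$$

Under $\mathcal D_z$, timesteps are independent. The state has probability proportional to $1+\theta_t\eta\zeta z_s$, and the action has conditional probability $(1+\zeta z_sa)/2$.

**Hypotheses.** Independence gives $\gamma=1$ and $\nu_t^\pi=\mu_t$. The classifier $q_t$ depends on at most three signs, so $n_q\le8$. For agent 1, neither $\beta^+$ nor $\hat\beta_1$ depends on the state. The two functions $\beta^+/\hat\beta_1$ therefore give $U_t\equiv1$ and include every target. All one-step probabilities are bounded below by absolute constants, so $\kappa=O(1)$.

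The mean action of $\beta_z$ at $s$ is $\alpha+\zeta'z_s$, where $|\alpha|\le1$ does not depend on $z$ or $s$, and

$$\zeta'=\frac{\zeta(1-\eta^2)}{1-\eta^2\zeta^2}\ge\frac{3\zeta}4.$$

Write any $x$ as $x(s,a)=x_s+\delta_s(a-\alpha)$. The right side of (4) equals $\frac14[(x_1-x_2)^2+\zeta'^2(\delta_1^2+\delta_2^2)]$, while $\mathrm{Var}_1x\le\frac12(x_1-x_2)^2+4(\delta_1^2+\delta_2^2)$. So (4) holds with parameter $\zeta'/4\ge\sigma$.

**Lower bound.** Draw $\theta$ uniformly, and condition on the labels, which are independent of $\theta$. The pairs consisting of $\theta_t$ and the data at time $t$ are independent across $t$. Let $\bar\theta_t$ be the posterior mean of $\theta_t$.

Flipping $\theta_t$ changes the law of one episode by KL divergence at most

$$\eta\zeta\log\frac{1+\eta\zeta}{1-\eta\zeta}\le\frac83\eta^2\zeta^2.$$

The quantity $\mathbb E|\bar\theta_t|$ is the total variation distance between the two laws of the data at time $t$. Pinsker's inequality bounds it by $\eta\zeta\sqrt{4N/3}\le1/2$.

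For any policy, $J(\pi)/J^*=\mathbb E\prod_t(1+\theta_t\eta a_t)/(1+\eta)$, where the actions are generated by running $\pi$ on independent uniform states. The posterior mean of this ratio is at most $\prod_t(1+\eta|\bar\theta_t|)/(1+\eta)$. By independence,

$$\mathbb E\,\frac{J(\hat\pi)}{J^*}\le\Big(\frac{1+\eta/2}{1+\eta}\Big)^{H+1}\le e^{-(H+1)\eta/3}.$$

This bound holds on average over $\theta$, and hence for some $\theta$. Finally, $\eta\ge\frac1{18}\min\{1,1/(\sigma\sqrt N)\}$. ∎

## D Proofs for Anonymous Data

### D.1 Proof of Theorem 10

Let a primed world give the same data. The two worlds have the same feasible episodes. Put $r_u=M_u/M_u'$ on the common support. As in (7), $\beta'(\tau)/\beta(\tau)$ equals $\prod_{u=-1}^Hr_u$ times a factor that depends at most on the label.

We prove two statements by backward induction on $t$:

1. $\beta'=\beta$ on feasible histories at all times after $t$.
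2. On feasible episodes, $\prod_{u=t}^Hr_u$ is a function $G_t(s_t,a_t)$.

Both hold at $t=H$. Suppose they hold at some $t\ge t_0$, and fix $w=(s_{t-1},a_{t-1})$. For every feasible $h$ ending in $w$ and every successor $s$ of $w$,

$$\frac{\beta'(a\mid h,s)}{\beta(a\mid h,s)}=c(h)\,x(s,a),\qquad x(s,a):=r_{t-1}(s\mid w)\,G_t(s,a),$$

where $c(h)>0$ collects the factors determined by $h$. Normalization gives $\sum_a\beta(a\mid h,s)x(s,a)=1/c(h)$ for every successor $s$. By diversity, $x$ is a constant, which we call $G_{t-1}(w)$. Normalization then gives $\beta'=\beta$ at time $t$, completing the induction.

In particular, $G_t(s,a)$ does not depend on $a$ for $t\ge t_0$. From any state at such a time, the success probabilities of all continuation policies differ between the two worlds by one common factor. The optimal actions are therefore the same. ∎

### D.2 Proof of Theorem 11

Note that $|\mathcal S|\le1/p$ and $A\le1/p$. Put $g_t(s)=M_{t-1}(s\mid o)$, where $g_0$ is the initial distribution. Fix $t$ and $s'$, and drop them from the notation. For $w=(s,a)$, write $\beta_z(w)=\beta_z(a\mid s)$ and $K(w)=g_t(s)M_t(s'\mid s,a)\in[p^2,1]$.

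**Lemma 14.** *There are $K'(c)\in[p^2,1]$ and $\omega_z\ge p^{15}$ such that*

$$P(c,w)=K'(c)K(w)\,\mathbb E_{z\sim\lambda}[\omega_z\beta_z(c)\beta_z(w)].$$

*Proof.* The event $E_{t,s'}$ fixes the neighbors of times $t$ and $u$. In (1), the factors involving $w$ are then $K(w)\beta_z(w)$. Those involving $c$ are $K'(c)\beta_z(c)$, where $K'(c)$ is a product of two kernel entries. Summing the other factors over the remaining timesteps defines $\omega_z$.

Let $Q_z(s,a)$ be agent $z$'s success probability from $(s,a)$ at time $j$. It lies between $p\max V_z$ and $\max V_z$, with the maximum taken over $\mathcal S_{j+1}$. Under $\mathcal D_z$, every pair therefore has conditional probability at least $p^2\min Q_z/\max Q_z\ge p^3$ given the past.

The event defining $P(c,w)$ fixes at most five pairs, so its probability under $\mathcal D_z$ is at least $p^{15}$. That probability is at most $\omega_z$. ∎

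**Lemma 15.** *Let $y^*=K(o)/K$. If $|\hat P-P|\le\eta$ entrywise, then $\|\hat y/y^*-1\|_\infty\le16\eta/(p^{25}\sigma^2)$.*

*Proof.* Let $R$ be the objective $\hat R$ with $P$ in place of $\hat P$. The vector $y^*$ is feasible. Lemma 14 and $\sum_a\beta_z(a\mid s)=1$ give $R(y^*)=0$. On the feasible set, $|\hat R-R|\le2\eta p^{-3}$, so $R(\hat y)\le4\eta p^{-3}$.

Put $x=\hat y/y^*-1$ and $v_z(s)=\beta_zx(s)-\beta_zx(s^\circ)$. By Lemma 14, for all $c$ and $s$,

$$\big|\mathbb E_z[\omega_z\beta_z(c)v_z(s)]\big|\le\frac{R(\hat y)}{K'(c)K(o)}\le4\eta p^{-7}.\tag{9}$$

Now $v_z(s)$ is itself a linear combination of the entries $\beta_z(c)$. Its coefficients do not depend on $z$, and their absolute values sum to at most $2\|x\|_\infty/p$. Taking this combination in (9) and using $\omega_z\ge p^{15}$ gives

$$\mathbb E_z\,v_z(s)^2\le8\eta p^{-23}\|x\|_\infty.$$

The variance of $\beta_zx$ is at most the average of $v_z(s)^2$ over $s$. Hence $\sigma^2\mathrm{Var}(x)\le8\eta p^{-23}\|x\|_\infty$. Since $x(o)=0$ and there are at most $p^{-2}$ pairs, we also have $\mathrm{Var}(x)\ge p^2\|x\|_\infty^2/2$. Combining the two inequalities proves the lemma. ∎

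To finish, observe that

$$\frac1{y^*_{t,s'}(s,a)}=\frac{g_t(s)\,M_t(s'\mid s,a)}{g_t(s^\circ)\,g_{t+1}(s')}.$$

Along an episode, these factors telescope to a constant multiple of $W(\tau)$. Suppose $\|\hat y/y^*-1\|_\infty\le\xi<1$ for all $t$ and $s'$. Up to that constant, the objective in step 2 of Algorithm 2 then lies between $(1+\xi)^{-H-1}J(\pi)$ and $(1-\xi)^{-H-1}J(\pi)$ for every $\pi$. Therefore

$$\frac{J(\hat\pi)}{J^*}\ge\Big(\frac{1-\xi}{1+\xi}\Big)^{H+1}\ge1-2(H+1)\xi.$$

The final bound is trivial if $\xi\ge1$.

The algorithm estimates at most $(H+1)p^{-5}$ probabilities. By Hoeffding's inequality, with probability at least $1-\delta$ all of them are accurate to

$$\eta=\sqrt{\frac{\log(2(H+1)/(p^5\delta))}{2N}}.$$

Lemma 15 now gives the stated guarantee. The computation consists of counting, at most $(H+1)|\mathcal S|$ linear programs of polynomial size, and one backward induction. ∎
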